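# CONSISTENCY OF RUNNING LINEAR SMOOTHERS BY COUNTING

Claude

*Autonomous unpublished manuscript*

**Keywords:** Running Linear Fits, Nearest Neighbor Windows, Mean Square Consistency

### Abstract

Marhoul and Owen (1984) proved that a least squares line fitted to a one sided window of $k_n$ observations is mean square consistent at almost every point. This note gives a short proof of their theorem. The proof counts the observations in six equal intervals beside the target point, and the only probability estimate it needs is the fourth moment bound for a binomial count. It also relaxes their condition $k_n^3/n^2\to0$ to $k_n/n\to0$, and shows that the mean squared error is $O(1/k_n+k_n^2/n^2)$.

## 1. Running Linear Smoothers.

A running linear smoother estimates a regression function at $x$ by fitting a line to a window of nearby observations and evaluating it at $x$. The window may lie to the left of $x$, to its right, or on both sides. The Supersmoother of Friedman and Stuetzle (1982) and the Split Linear Smoother of McDonald and Owen (1984) are assembled from such fits. The obstacle to proving consistency is that the abscissas in a window may bunch together, making the line unstable.

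The usual remedy is to alter the fit. Stone (1977) trims its weights, and Breiman and Friedman (1982) truncate the standardized distance from $x$ to the window mean. For kernel windows, Fan (1993) adds a small term to the denominator, and Gaïffas (2005) adds a ridge when the design matrix is nearly singular.

Marhoul and Owen (1984) leave the fit alone, and theirs is the only proof I know for their smoother. It rests on three lemmas. The first shows that the window shrinks almost surely. The second spreads out the atoms by randomization and couples the window to uniform order statistics, in order to find the limit of the standardized distance. The third bounds the bias using that construction and the moments of Beta distributions.

The proof below needs none of these steps. A constant bound on the standardized distance is enough, and it holds once two separated intervals each contain a fixed share of a short window. One event, defined by six counts, therefore controls both the bias and the variance.

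## 2. Notation.

The smoother is the left sided one of Marhoul and Owen. The pairs $(X_i,Y_i)$ are i.i.d., $X$ denotes the whole sequence of abscissas, and $m(x)=\mathrm E(Y_1\mid X_1=x)$. Write $k=k_n$, and suppose $k\ge2$.

The window $J\subseteq\{1,\dots,n\}$ at $x$ is chosen from $X_1,\dots,X_n$ as follows.

- If $x$ is outside their range, $J$ is empty.
- If $x$ equals one of them, $J$ indexes the $k$ largest that are at most $x$.
- Otherwise $J$ indexes the $k-1$ largest below $x$ and the smallest above $x$.

Ties go to the smaller index, and when too few points are available on the left all of them are used. Thus a nonempty window has at most $k$ points, among them one that is $\le x$ and one that is $\ge x$.

For an empty window the smooth value is $m_n(x)=0$. Otherwise let

$$\hat\mu=\frac1{|J|}\sum_{i\in J}X_i,\qquad \hat\sigma^2=\frac1{|J|}\sum_{i\in J}(X_i-\hat\mu)^2 .$$

For any $t$ put $\tilde t=(t-\hat\mu)/\hat\sigma$, with $\tilde t=0$ if $\hat\sigma=0$. The smooth value is then

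$$m_n(x)=\sum_{i\in J}w_iY_i,\qquad w_i=\frac{1+\tilde x\tilde X_i}{|J|}.$$

Three algebraic facts will be used:

$$\sum_{i\in J}w_i=1,\qquad \sum_{i\in J}w_i^2=\frac{1+\tilde x^2}{|J|},\qquad \tilde x^2\le|J|. \tag{1}$$

They are trivial if $\hat\sigma=0$. If $\hat\sigma>0$, then $\sum_J\tilde X_i=0$ and $\sum_J\tilde X_i^2=|J|$, which give the first two. The third holds because $x$ lies between two window points, so that $\tilde x^2\le\max_J\tilde X_i^2\le|J|$.

## 3. Main Result.

The assumptions are those of Marhoul and Owen.

**(I)** The distribution $F$ of $X_1$ is carried by $[0,1]$. It is the sum of finitely many atoms and a part with a density $f$ that is continuous and positive on $[0,1]$.

**(II)** Given $X$, the $Y_i$ are independent, with variances at most $\sigma^2<\infty$.

**(III)** For each $x\in[0,1]$ outside a finite set, there is an $M(x)<\infty$ with $|m(x')-m(x)|\le M(x)|x'-x|$ for all $x'\in[0,1]$.

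Let $S$ consist of the atoms of $F$ together with the points of $(0,1)$ at which the bound in (III) holds. It omits only finitely many points of $[0,1]$, none of them an atom. So $S$ has full measure in $[0,1]$, both for $F$ and for Lebesgue measure.

The proof uses one elementary Lemma, proved in section 5: a binomial count with large mean $\lambda$ lies within ten percent of $\lambda$, except with probability $O(\lambda^{-2})$. Constants below may depend on $x$ and on the joint distribution, but not on $n$ or on the sample.

**Theorem** *Assume (I)–(III), and let $k_n\to\infty$ and $k_n/n\to0$. Then for every $x\in S$,*

$$\mathrm E\big(m_n(x)-m(x)\big)^2=O\Big(\frac1{k_n}+\frac{k_n^2}{n^2}\Big).$$

*In particular, $m_n(x)\to m(x)$ in mean square for almost all $x$ whenever $k_n\to\infty$ and $k_n^3/n^2\to0$.*

**Proof:** Fix $x\in S$ and let $R=\mathrm E\big((m_n(x)-m(x))^2\mid X\big)$. For a nonempty window put $\Delta=\max_{i\in J}|m(X_i)-m(x)|$. The weights depend only on $X$. Splitting $R$ into variance and squared bias, and using (II), (1) and the Cauchy–Schwarz inequality,

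$$R\le\sigma^2\sum_{i\in J}w_i^2+\Big(\sum_{i\in J}w_i\,[m(X_i)-m(x)]\Big)^2\le(1+\tilde x^2)\Big(\frac{\sigma^2}{|J|}+\Delta^2\Big). \tag{2}$$

Condition (III), applied at any one point, shows that $m$ is bounded on $[0,1]$. Since $\tilde x^2\le k$, it follows from (2) that $R\le Ck$ for a constant $C$. This bound also covers the empty window, where $R=m(x)^2$. Hence for any event $G$,

$$\mathrm E R\le\mathrm E(R\,1_G)+Ck\,\mathrm P(G^c).$$

It is therefore enough to find an event $G$, with $\mathrm P(G^c)=O(k^{-2})$, on which $R=O(1/k+k^2/n^2)$.

*Suppose $x$ is an atom.* Let $G$ be the event that at least $k$ of $X_1,\dots,X_n$ equal $x$. The expected number that do is proportional to $n$, and $k/n\to0$, so the Lemma gives $\mathrm P(G^c)=O(n^{-2})=O(k^{-2})$. On $G$ the window consists of $k$ points at $x$. Then $\tilde x=\Delta=0$, and (2) gives $R\le\sigma^2/k$.

*Suppose $x$ is not an atom.* Then $F'(x)=f(x)>0$. Put $h=k/(4nf(x))$, and let $N_j$ be the number of $X_1,\dots,X_n$ in the interval

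$$I_j=\big(x-jh,\ x-(j-1)h\big],\qquad j=0,1,\dots,5.$$

Thus $I_0$ is just to the right of $x$, and $I_1,\dots,I_5$ run leftward from $x$. Since $h\to0$, each $N_j$ has mean asymptotic to $nhf(x)=k/4$. By the Lemma, the event

$$G=\{\,k/5<N_j<k/3\ \text{ for } j=0,1,\dots,5\,\}$$

has $\mathrm P(G^c)=O(k^{-2})$. On $G$ the window has two properties.

(a) *It is short.* The intervals $I_1,\dots,I_5$ together hold more than $k$ points, and $I_0$ is occupied. So $|J|=k$ and every window point is within $5h$ of $x$. Hence $|x-\hat\mu|\le5h$ and $\Delta\le5M(x)h$.

(b) *It is spread out.* The intervals $I_1,I_2,I_3$ together hold at most $k-1$ points, so all of these are in the window. As $I_1$ and $I_3$ are $h$ apart, one of them is at distance at least $h/2$ from $\hat\mu$. Its points alone give
$$\hat\sigma^2\ge\frac1k\cdot\frac k5\cdot\frac{h^2}4=\frac{h^2}{20}.$$

Together (a) and (b) give $\tilde x^2\le500$. By (2), on $G$,

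$$R\le501\Big(\frac{\sigma^2}k+25M(x)^2h^2\Big)=O\Big(\frac1k+\frac{k^2}{n^2}\Big).\qquad\blacksquare$$

## 4. Further Results.

The two corollaries of Marhoul and Owen follow with the same rate and the same weaker condition on $k_n$. The right sided window is the mirror image of the left sided one, and the central window is the union of the two.

**Corollary 1** *The Theorem also holds for the right sided and central smoothers.*

**Proof** Reflection gives the right sided case. A nonempty central window has at most $2k$ points and has $x$ within its range, so (1), (2) and a bound $R\le Ck$ remain valid. Intersect $G$ with its mirror image. The intersection fails with probability $O(k^{-2})$, and on it $k\le|J|\le2k$.

If $x$ is an atom, all window points then equal $x$, and $R\le\sigma^2/k$. Otherwise all are within $5h$ of $x$, and they include the points of $I_1$ and $I_3$. So $\Delta\le5M(x)h$, $\hat\sigma^2\ge h^2/40$ and $\tilde x^2\le1000$, and (2) applies as before. $\blacksquare$

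**Corollary 2** *Take a fixed finite number of left sided, right sided or central smoothers, each satisfying the conditions of the Theorem. Any convex combination of them, even one with coefficients depending on the data, is mean square consistent at every $x\in S$.*

**Proof** The squared error of the combination is at most the sum of the individual squared errors. $\blacksquare$

**Remark 1** Marhoul and Owen bound the squared bias by using the worst case $\tilde x^2\le k$ for every sample, which gives $O(k^3/n^2)$. Here the worst case is used only off $G$, and a factor of $k$ is saved. Taking $k_n$ of order $n^{2/3}$ gives a mean squared error of $O(n^{-2/3})$ at each $x\in S$.

**Remark 2** The proof asks only that $F$, carried by $[0,1]$, have an atom or a finite positive derivative at $x$. By Lebesgue's differentiation theorem this is true at $F$-almost every $x$ whenever $F$ has no singular continuous part. The conclusion therefore holds $F$-almost everywhere for an arbitrary density and countably many atoms.

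**Remark 3** The constant 500 is crude. The finer analysis of Marhoul and Owen shows that $\tilde x^2\to3$ in probability at the points of $S$ that are not atoms, but consistency does not require this. They also give a separate integrated result for central windows under a global Lipschitz condition, which is not treated here.

## 5. Proof of the Lemma.

**Lemma:** *If $N$ is binomial with mean $\lambda\ge1$, then $\mathrm P(|N-\lambda|\ge\lambda/10)\le4\cdot10^4/\lambda^2$.*

**Proof:** Write $N-\lambda=\sum_i\xi_i$, where the $\xi_i$ are independent centered indicators. Then $|\xi_i|\le1$ and $\sum_i\mathrm E\xi_i^2\le\lambda$, so

$$\mathrm E(N-\lambda)^4=\sum_i\mathrm E\xi_i^4+3\sum_{i\ne j}\mathrm E\xi_i^2\,\mathrm E\xi_j^2\le\lambda+3\lambda^2\le4\lambda^2 .$$

Now apply Markov's inequality. $\blacksquare$

## 6. Acknowledgements.

The window, the facts in (1), and the variance and Cauchy–Schwarz bounds combined in (2) come from Marhoul and Owen (1984). Pairing a sharp bound on a likely set of designs with a crude bound elsewhere is standard in local polynomial regression; see for example Gaïffas (2005), where the likely set is defined through an eigenvalue of the design matrix. Locating nearest neighbors by counting points in fixed sets is also standard; see for example Kpotufe (2011). That separated groups of points stabilize a fitted line is folklore, and the Lemma is the computation in Cantelli's proof of the strong law. The contribution of this note is to combine these devices in one event that replaces all three of the original lemmas.
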